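# Fewer than √κ Broadcasts per Node on Well-Connected Networks: Near-Minimax Strongly Convex Optimization by Anonymous Broadcast Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—In broadcast gossip, a node speaks when its Poisson clock ticks, all its neighbors listen, and nobody replies. We determine, up to logarithmic factors, the worst-case cost of smooth strongly convex optimization in this model. Let $n$ be the number of nodes, $\kappa$ the condition number, and $\lambda$ a lower bound on the algebraic connectivity of the undirected network. We give a method that reaches accuracy $\varepsilon$ after**

$$\tilde O\Big(\Big(1+\sqrt{\frac{\kappa}{n}}+\frac{\sqrt\kappa}{\lambda+\sqrt\lambda}\Big)\log\frac1\varepsilon\Big)$$

**expected broadcasts per node, each carrying one vector. The nodes need a common timer and the scalar problem parameters, but no identifiers, leader, routes or map of the network. For small $\varepsilon$ we prove a matching lower bound for span methods, in the worst case over networks with given $n$ and $\lambda$, and on every regular expander. Methods that work in synchronous rounds need order $\sqrt\kappa$ rounds on every network. On expanders of degree $\Delta$, random broadcasts therefore gain a factor $\min\{\Delta,\sqrt n,\sqrt\kappa\}$, up to logarithms, and no larger gain is possible.**

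***Index Terms*—Broadcast gossip, Decentralized algorithm, Acceleration, Algebraic connectivity, Edge computing.**

## I. Introduction

Broadcast is the natural way for wireless devices to cooperate without a server. One transmission reaches every neighbor, and no pairing or acknowledgment is needed. Zhao, Li and Valero [1] built an edge analytics framework on this primitive. To save communication, they add two terms to the local update: old gradients of the neighbors, and momentum. Their experiments show that these terms help, and that convergence improves when the degree grows. Their analysis, however, treats both terms as vanishing errors and gives a rate of $O(\log T/T)$. It leaves open how much communication can be saved by old gradients, momentum and a large audience.

The usual benchmark comes from synchronous methods, in which every node broadcasts once per round. Optimal gossip methods need order $\sqrt{\kappa\chi}$ rounds to gain a constant factor in accuracy, where $\chi$ is the condition number of the gossip matrix [4], [5]. No choice of weights or routes brings this below $\sqrt\kappa$, even on a complete graph [6]. Accelerated asynchronous methods have aimed to match this benchmark [11], [12].

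We show that random broadcasts can beat it by a polynomial factor. Normalize time so that each node speaks once per unit on average. Up to logarithmic factors, the minimax time needed to gain a constant factor in accuracy is

$$\Psi=1+\sqrt{\frac\kappa n}+\frac{\sqrt\kappa}{\lambda+\sqrt\lambda}. \tag{1}$$

Here the worst case is taken over networks whose *unnormalized* Laplacian has second eigenvalue at least $\lambda$. The upper bound assumes a common timer, and the lower bound concerns span methods. Section III states the model.

The largest Laplacian eigenvalue does not appear in (1). For $\lambda>1$, the last term falls linearly in $\lambda$. Once $\lambda\ge\sqrt n$, the whole network needs only $\tilde O(n+\sqrt{n\kappa})$ broadcasts. This is the number of device contacts that an optimal parameter server needs [14], [15].

To attain (1), a method must complete many accelerated iterations before most nodes have spoken once. It cannot choose the speakers or route their messages, so these iterations must use inexact network averages. The main task is to make the errors small enough for acceleration to survive.

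Section II reviews earlier work, and Section III gives the model. Section IV presents the method and the theorems. Section V covers implementation, Section VI evaluates the bounds on several networks, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

*Synchronous methods.* Scaman et al. [4] established the $\sqrt{\kappa\chi}$ law, and Kovalev et al. [5] attained it with primal gradients. Variance reduction over local data saves gradient evaluations but remains subject to the same lower bound on rounds [7], [8]. Recent lower bounds treat nonuniform convexity [9] and limited bandwidth [10], in other communication models.

*Asynchronous methods.* Broadcast gossip was analyzed by Aysal et al. [2] and applied to optimization by Nedić [3], whose method is the basis of [1]. The closest accelerated results are the continuized method of Even et al. [11] and DADAO [12]. Like ours, they use Poisson activations and a common timer. They rely on two-way exchanges, and their guarantees require at least order $\sqrt\kappa$ exchanges per node. Token methods [13] and server methods [14] can use fewer messages, but they decide who speaks next.

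*Broadcast averaging.* Broadcast gossip does not preserve the average. Frasca and Hendrickx [16] bound its relative variance by $O(\theta\Delta/n)$, where $\theta\le1/2$ is a constant mixing weight and $\Delta$ is the maximum degree. Companion variables [17], [18] and sum-weight schemes [19] restore the conservation of the sum. We know of no earlier bound for exact broadcast averaging of the form $\tilde O(1+\lambda^{-1/2})$, which is free of the degree.

*Borrowed ideas.* Our outer loop combines the snapshot momentum of Katyusha [20] with nested gradient differences, introduced for nonconvex problems in [21]. It uses a zero-sum correction in the manner of gradient tracking [27]. The exact averaging routine uses iterative refinement, as in SVRG [22], acceleration of regularized subproblems [23], and second-order diffusion [24]. The lower bound splits Nesterov's quadratic [25] among the nodes, as in [4], [6].

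This paper makes three contributions.

1. It gives two averaging routines. One is exact and takes time $\tilde O(1+\lambda^{-1/2})$. The other is unbiased and has relative variance $\tilde O(1/(nT)+1/(\lambda T)^2)$ for any duration $T$ above $\tilde O(1/\lambda)$.
2. It gives an accelerated method that tolerates this variance by keeping old gradients and momentum at every dyadic time scale.
3. It proves lower bounds showing that each term of (1) is necessary.

## III. Problem Statement

Let $\mathcal G$ be a connected simple undirected graph on $n\ge2$ nodes, with maximum degree $\Delta$. Its Laplacian $W$ is the degree matrix minus the adjacency matrix. The eigenvalues of $W$ satisfy $4/n^2\le\lambda_2\le\lambda_n\le n$ [26]. Node $i$ holds a function $F_i$ on $\mathbb R^d$ or $\ell_2$, and the nodes solve

$$\min_x\ F(x):=\frac1n\sum_{i=1}^nF_i(x). \tag{2}$$

Each node has an independent Poisson clock of rate one and may transmit only when this clock ticks. A transmission reaches all neighbors at once and without loss. Elapsed time therefore bounds the expected number of broadcasts per node.

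A bold letter $\mathbf u=(u^1,\dots,u^n)$ denotes one vector per node. We write

$$\bar u=\frac1n\sum_iu^i,\qquad \mathbf u^\perp=\mathbf u-\bar u,\qquad \langle\mathbf u,\mathbf v\rangle=\frac1n\sum_i\langle u^i,v^i\rangle .$$

A single vector is identified with its $n$ copies, so $\|\mathbf u\|^2=\|\bar u\|^2+\|\mathbf u^\perp\|^2$. For a positive semidefinite matrix $A$, put $\|\mathbf u\|_A^2=\langle\mathbf u,A\mathbf u\rangle$. Put $\nabla\mathbf F(\mathbf x)=(\nabla F_i(x^i))_i$.

All nodes start at zero. Let $x^*$ be the solution and $\mathbf x(t)$ the outputs at time $t$. The error and the initial scale are

$$\mathrm{err}(t)=\mathbb E\|\mathbf x(t)-x^*\|^2,\qquad R^2=\|x^*\|^2+L^{-2}\|\nabla\mathbf F(x^*)\|^2,$$

where $L$ is the smoothness constant.

The lower bounds concern *span methods*, as in [4], [6]. Node $i$ has a subspace $\mathcal M_i$, initially $\{0\}$, which must contain its output. At no cost, it may add to $\mathcal M_i$ gradients or proximal points of $F_i$ at points of $\mathcal M_i$. When node $j$ ticks, all of $\mathcal M_j$ is added to the subspace of each neighbor. A span method may know the graph and all future ticks, and its messages may be arbitrarily long.

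## IV. Algorithm

### A. Design of the method

Fix $\zeta\in(0,1/e]$ and put $J=\ln(1/\zeta)$. Let $\lambda\le\lambda_2$ be known to the nodes. Every routine below has a deterministic duration.

The first routine is ordinary broadcast gossip with a mixing weight that *increases* exponentially. Large differences between neighbors are thus removed while the weight is still small, before they can move the average far.

**Algorithm 1** $\mathrm{Anneal}(\mathbf u,r)$

1. Run for time $T=r^{-1}\ln(1+nJ/\lambda)$. Put $\theta(t)=(r/n)e^{rt}$.
2. When node $j$ ticks at elapsed time $t$, it broadcasts $u^j$. Each neighbor $i$ sets $u^i\leftarrow u^i+\theta(t)(u^j-u^i)$.
3. Return $\mathbf u$.

The second routine preserves the average exactly. It uses broadcast gossip as a rough solver for linear systems in $M=I+W$. Refining the solution lets the network apply $M^{-1}$ in polylogarithmic time. The matrix $M^{-1}$ then serves as a mixing matrix, with spectral gap at least $\lambda/(1+\lambda)$ whatever the degrees are. Set

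$$\beta=\tfrac12\sqrt{\min\{1,\lambda\}},\qquad \rho=1-\beta,\qquad \xi=\frac{\beta^3}{160\,n^{3/2}}.$$

**Algorithm 2** $\mathrm{Average}(\mathbf s)$ and its subroutines

- $\mathrm{Exchange}(\mathbf u)$. Run for time $\ln(n^3/\xi^2)$. Each node broadcasts its entry at its first tick only. A node $i$ that has ticked returns the sum of $u^i-u^j$ over all messages it heard in the window. Any other node returns $0$.
- $\mathrm{Solve}(\mathbf r)$. Start from $\mathbf v=0$ and run for time $100$, with $\theta=1/20$. Between receptions, $\dot v^i=\theta(r^i-v^i)$. When $j$ ticks, it broadcasts $v^j$, and each neighbor sets $v^i\leftarrow v^i+\theta(v^j-v^i)$. Return the time average of $\mathbf v$.
- $\mathrm{Resolve}(\mathbf s)$. Start from $\mathbf u=\mathbf s$. Repeat
$$\mathbf u\leftarrow\mathbf u+\mathrm{Solve}\big(\mathbf s-\mathbf u-\mathrm{Exchange}(\mathbf u)\big)$$
$\lceil\log_{4/3}(\sqrt n/\xi)\rceil$ times. Return $\mathbf s-\mathrm{Exchange}(\mathbf u)$.
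- $\mathrm{Average}(\mathbf s)$. Make $\lceil J/(2\ln n)\rceil$ passes and return $\mathbf s$. A pass sets $\mathbf s_{-1}=\mathbf s_0=\mathbf s$ and iterates
$$\mathbf s_{k+1}=(1+\rho^2)\,\mathrm{Resolve}(\mathbf s_k)-\rho^2\mathbf s_{k-1}.$$
It then sets $\mathbf s=\mathbf s_k$ for the least $k$ with $(2k+1)\rho^k\le1/(2n)$.

The optimization method has levels $\ell=0,\dots,H$. Level $\ell$ is refreshed once every $2^\ell$ iterations. Let $B=2^H$ be the largest power of two not exceeding $\max\{1,\min\{\lambda,\sqrt n,\sqrt\kappa\}\}$. With $\mu$ and $\kappa$ as in Assumption 1 below, set

$$\pi_\ell=\frac{2^{-\ell}}{\sum_{j=0}^H2^{-j}},\quad r_\ell=\frac{B\,2^{-\ell}}{4J},\quad \alpha=\frac1{16\sqrt\kappa},\quad \eta=\frac\alpha\mu,\quad N=B\Big\lceil\frac{32(H+1)}{\alpha B}\Big\rceil .$$

Take $\zeta=c_0\kappa^{-12}$, where $c_0>0$ is a sufficiently small absolute constant.

**Algorithm 3** Multiscale accelerated broadcast method

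Start from $\mathbf x_0=\mathbf c=0$ and repeat the following epoch. The output of node $i$ is its current $x_0^i$.

1. Put $\mathbf x_s=\mathbf z_s=\mathbf x_0$ for $s\le0$.
2. For $k=0,\dots,N-1$, call level $\ell$ *due* if $2^\ell$ divides $k$, and do the following.
   - For each due $\ell$, set $\mathbf X_\ell$ and $\mathbf Z_\ell$ to the averages of $\mathbf x_s$ and $\mathbf z_s$ over $k-2^\ell<s\le k$.
   - Put $\mathbf y_k=\sum_\ell\pi_\ell\big((1-\alpha)\mathbf X_\ell+\alpha\mathbf Z_\ell\big)$. Write $\mathbf P_0=\mathbf y_k$ and $\mathbf P_\ell=\mathbf X_\ell$ for $\ell\ge1$.
   - For each due $\ell$ in turn, refresh
$$\mathbf g_\ell=\begin{cases}\mathrm{Anneal}\big(\nabla\mathbf F(\mathbf P_\ell)-\nabla\mathbf F(\mathbf P_{\ell+1}),\,r_\ell\big),&\ell<H,\\ \mathrm{Average}\big(\nabla\mathbf F(\mathbf P_H)+\mathbf c\big),&\ell=H.\end{cases}$$
   - With $\mathbf g=\sum_{\ell=0}^H\mathbf g_\ell$, set
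$$\mathbf z_{k+1}=\sum_\ell\pi_\ell\mathbf Z_\ell-\eta\mathbf g,\qquad \mathbf x_{k+1}=\mathbf y_k-\alpha\eta\mathbf g. \tag{3}$$
3. Set $\mathbf x_0\leftarrow\mathrm{Average}\big(\frac1N\sum_{s=1}^N\mathbf x_s\big)$.
4. Set $\mathbf c\leftarrow\mathrm{Average}\big(\nabla\mathbf F(\mathbf x_0)+\mathbf c\big)-\nabla\mathbf F(\mathbf x_0)$.

**Remark 1.** *The error in $\mathbf g_\ell$ is reused for $2^\ell$ iterations, so the iterates become correlated with it. The pull toward $\mathbf Z_\ell$ in (3) controls this correlation, and the pull toward $\mathbf X_\ell$ pays for the variance. Together they tolerate relative variance $4^{-\ell}$ at level $\ell$. Algorithm 1 delivers this variance in time proportional to $2^\ell$, so all levels below $H$ have the same amortized cost.*

### B. Convergence results and lower bounds

**Assumption 1.** *Each $F_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.*

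**Assumption 2.** *The nodes know $n$, $L$, $\mu$ and a number $\lambda\in[n^{-2},\lambda_2]$. They can read the time elapsed since a common start.*

Below, $C$, $c$ and the constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides powers of $\log(n\kappa)$, and for the averaging routines also powers of $J$.

**Theorem IV.1.** *Under Assumption 2, let $0<r\le\lambda/(4J)$ and $\mathbf v=\mathrm{Anneal}(\mathbf u,r)$. Then $\mathbb E\bar v=\bar u$ and*

$$\mathbb E\|\mathbf v^\perp\|^2\le\zeta\|\mathbf u^\perp\|^2,\qquad \mathbb E\|\bar v-\bar u\|^2\le\Big(\frac rn+\frac{4r^2J^2}{\lambda^2}\Big)\|\mathbf u^\perp\|^2 .$$

*Proof.* See Appendix B. □

**Theorem IV.2.** *Under Assumption 2, $\mathbf v=\mathrm{Average}(\mathbf s)$ takes time*

$$O\big((1+\lambda^{-1/2})\log^2n\,\log(n/\zeta)\big).$$

*It satisfies $\bar v=\bar s$ for every realization of the clocks, and $\mathbb E\|\mathbf v^\perp\|^2\le\zeta\|\mathbf s^\perp\|^2$.*

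*Proof.* See Appendix C. □

**Theorem IV.3.** *Under Assumptions 1 and 2, Algorithm 3 satisfies, on every connected network and for all $t\ge0$,*

$$\mathrm{err}(t)\le2\kappa R^2\exp\Big(-\frac{t}{C\,\Psi\log^4(n\kappa)}\Big),$$

*where $\Psi$ is given by (1).*

*Proof.* See Appendix D. □

**Theorem IV.4.** *Let $n\ge16$ and $\kappa\ge2$.*

*(i) On every connected network with $n$ nodes, there are quadratics on $\ell_2$ satisfying Assumption 1 for which every span method has, for all $t\ge0$,*

$$\mathrm{err}(t)\ge n^{-14}R^2\exp(-Ct/\Psi_0),\qquad \Psi_0=1+\sqrt{\frac\kappa n}+\frac{\sqrt\kappa}{\Delta}.$$

*(ii) For every $\lambda\in[n^{-2},n]$, there is a network with $n$ nodes and $\lambda_2\ge\lambda$ on which the same statement holds with $\Psi$ in place of $\Psi_0$.*

*Proof.* See Appendix E. □

Algorithm 3 is a span method, so the last two theorems give the following.

**Corollary IV.5.** *Let $n\ge16$, $\kappa\ge2$, $\lambda\in[n^{-2},n]$ and $\varepsilon\le(n\kappa)^{-28}$. Consider the least time at which a span method can guarantee $\mathrm{err}\le\varepsilon R^2$ for all networks and objectives satisfying Assumptions 1 and 2. This time lies between*

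$$c\,\Psi\log(1/\varepsilon)\quad\text{and}\quad C\,\Psi\log^4(n\kappa)\log(1/\varepsilon).$$

**Remark 2.** *If $\lambda=\Omega(\min\{\Delta,\sqrt n,\sqrt\kappa\})$, then $\Psi=O(\Psi_0)$. In that case the method is optimal on the given network, up to logarithms. This covers all regular expanders and all networks with $\lambda_2\ge\sqrt n$, when $\lambda$ is chosen of order $\lambda_2$.*

*On an arbitrary network, take $\lambda=\lambda_2$ and $\chi=\lambda_n/\lambda_2$. Since $\lambda_n\ge\Delta$ and $\lambda_2\le n$, we have $\Psi\le1+2\sqrt{\kappa\chi/\Delta}$. Up to logarithms and the additive constant, this is a factor $\sqrt\Delta$ below the rate of optimal synchronous gossip with the matrix $W$.*

## V. Implementation: Hybrid Protocol

In the architecture of [1], the nodes of $\mathcal G$ are edge nodes, and $F_i$ is the total loss of the IoT devices attached to node $i$. When Algorithm 3 needs a gradient, the edge node sends the point to its devices and adds their replies. The raw data stay on the devices. The theorems count the broadcasts among edge nodes.

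The timer tells every node which routine is running, so no node waits for a message. A node that misses a window affects the accuracy but not the conservation of the sum, and the proofs account for this event. The differential equation in Solve and its time average have closed forms between receptions.

Each broadcast carries one vector. A node stores $O(\log n)$ vectors, whatever its degree. It never needs to know its degree or the sender of a message. It evaluates $O(\sqrt\kappa\log n)$ gradients per epoch, which is within a logarithmic factor of synchronous accelerated gradient descent.

## VI. Evaluation on Network Families

This evaluation is analytical. We compare broadcasts per node, take $\kappa\ge n$, and omit constants and logarithms. The synchronous column is $\sqrt\kappa$ times the diameter, the number of rounds used by accelerated gradient descent on a spanning tree [4].

| Network | $\lambda_2$ | Synchronous rounds | Algorithm 3 |
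|---|---|---|---|
| Regular expander, $\Delta\le\sqrt n$ | $\Delta$ | $\sqrt\kappa$ | $\sqrt\kappa/\Delta$ |
| Regular expander, $\Delta\ge\sqrt n$ | $\Delta$ | $\sqrt\kappa$ | $\sqrt{\kappa/n}$ |
| Complete bipartite, with $q\le\sqrt n$ hubs | $q$ | $\sqrt\kappa$ | $\sqrt\kappa/q$ |
| Two-dimensional torus, radio range covering $\Delta\le\sqrt n$ nodes | $\Delta^2/n$ | $\sqrt{\kappa n/\Delta}$ | $\sqrt{\kappa n}/\Delta$ |

The first two rows are optimal by Theorem IV.4(i), and the third by the proof of Theorem IV.4(ii). We do not claim optimality for the fourth.

On expanders, the effect of connectivity observed in [1] thus has a precise form. The best possible speed grows linearly with the degree until the degree reaches $\sqrt n$, and it saturates there.

## VII. Conclusion

For smooth strongly convex problems, formula (1) gives the minimax cost of span methods under Poisson broadcasts, up to logarithmic factors. On well-connected networks this cost is polynomially below the cost of synchronous rounds. Anonymous nodes attain it with one vector per message, using old gradients and momentum at several time scales.

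The method assumes a common timer, equal clock rates and reliable instantaneous reception. Its constants are large, and we make no claim about its speed on small networks. Removing the timer and the logarithmic factors remains open.

## Appendix A: Lemmas Used in the Proofs

The routines run on disjoint time intervals, so each call sees clocks independent of the past. Their guarantees therefore hold conditionally on their inputs. Given the input, all variables in a routine or an epoch are bounded. We write $[\![\mathbf u]\!]=(\mathbb E\|\mathbf u\|^2)^{1/2}$.

Define $\Gamma_j$ by $(\Gamma_j\mathbf u)^i=u^j-u^i$ if $i$ is a neighbor of $j$, and $(\Gamma_j\mathbf u)^i=0$ otherwise. A broadcast of $j$ with weight $\theta$ replaces $\mathbf u$ by $\mathbf u+\theta\Gamma_j\mathbf u$. For a quadratic function $\phi$, the broadcasts therefore contribute

$$\sum_j\mathbb E\big[\phi(\mathbf u+\theta\Gamma_j\mathbf u)-\phi(\mathbf u)\big]$$

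to the time derivative of $\mathbb E\phi(\mathbf u)$.

**Lemma A.1.** *For every $\mathbf u$,*

$$\sum_j\Gamma_j\mathbf u=-W\mathbf u,\qquad \sum_j\|\Gamma_j\mathbf u\|^2=2\|\mathbf u\|_W^2,\qquad \sum_j\big\|\overline{\Gamma_j\mathbf u}\big\|^2=\frac1n\|W\mathbf u\|^2 .$$

*Proof.* The first identity is the definition of $W$. The second sum counts each edge twice. The third identity follows from $\overline{\Gamma_j\mathbf u}=(W\mathbf u)^j/n$. □

**Lemma A.2** ([25, Theorem 2.1.5], averaged over the nodes). *Under Assumption 1, for all points $x,y$,*

$$\|\nabla\mathbf F(x)-\nabla\mathbf F(y)\|^2\le2L\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).$$

## Appendix B: Proof of Theorem IV.1

The choice of $T$, together with $\lambda\le n$ and $J\ge1$, gives

$$\int_0^T\theta\,dt=\frac J\lambda,\qquad \theta(T)=r\Big(\frac1n+\frac J\lambda\Big)\le\frac{2rJ}\lambda\le\frac12 .$$

Let $\mathbf u_t$ be the state at time $t$. Put $V(t)=\mathbb E\|\mathbf u_t^\perp\|^2$ and $E(t)=\mathbb E\|\mathbf u_t\|_W^2$. By Lemma A.1,

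$$V'\le-2\theta E+2\theta^2E\le-\theta E .$$

Since $E\ge\lambda V$, we get $V(T)\le e^{-J}V(0)$, which is the first bound. We also get

$$\int_0^T\theta E\,dt\le V(0). \tag{4}$$

The mean $\bar u_t$ has zero drift, because $W\mathbf u_t$ has zero mean. It is therefore a martingale, and Lemma A.1 gives

$$\mathbb E\|\bar u_T-\bar u_0\|^2=\frac1n\int_0^T\theta^2\,\mathbb E\|W\mathbf u_t\|^2\,dt. \tag{5}$$

To bound this integral, we follow the energy $E$. Lemma A.1 and $W\preceq nI$ give

$$E'\le-2\theta\,\mathbb E\|W\mathbf u_t\|^2+2n\theta^2E .$$

Multiply by $\theta/2$ and integrate by parts, using $\theta'=r\theta$:

$$\int_0^T\theta^2\,\mathbb E\|W\mathbf u_t\|^2dt\le\frac{\theta(0)E(0)}2+\Big(\frac r2+n\theta(T)^2\Big)\int_0^T\theta E\,dt .$$

We have $\theta(0)E(0)\le(r/n)\,nV(0)=rV(0)$. By (4), the right side is at most $(r+n\theta(T)^2)V(0)$. Substitution in (5) proves the second bound. □

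## Appendix C: Proof of Theorem IV.2

*Step 1: Exchange.* The routine returns $\tilde W\mathbf u$, where $\tilde W$ is the Laplacian of the subgraph induced by the nodes that ticked. Its output always has zero mean. We have $0\preceq W-\tilde W\preceq nI$, and $\tilde W\ne W$ with probability at most $n\cdot\xi^2/n^3$. Hence

$$[\![\mathrm{Exchange}(\mathbf u)-W\mathbf u]\!]\le\xi\|\mathbf u\|. \tag{6}$$

*Step 2: Solve.* Put $\mathbf v_*=M^{-1}\mathbf r$ and $\mathbf e=\mathbf v-\mathbf v_*$. By Lemma A.1,

$$\frac d{dt}\mathbb E\|\mathbf e\|^2=-2\theta\,\mathbb E\|\mathbf e\|_M^2+2\theta^2\,\mathbb E\|\mathbf v\|_W^2\le-\frac9{100}\mathbb E\|\mathbf e\|_M^2+\frac1{100}\|\mathbf v_*\|_M^2 .$$

Here we used $\|\mathbf v\|_W^2\le2\|\mathbf e\|_M^2+2\|\mathbf v_*\|_M^2$. Initially $\|\mathbf e\|^2\le\|\mathbf v_*\|_M^2$. Integrating over $[0,100]$ and applying Jensen's inequality gives

$$\mathbb E\|\mathrm{Solve}(\mathbf r)-M^{-1}\mathbf r\|_M^2\le\tfrac29\|M^{-1}\mathbf r\|_M^2\le\tfrac14\|M^{-1}\mathbf r\|_M^2 . \tag{7}$$

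*Step 3: Resolve.* The output has the same mean as $\mathbf s$, by Step 1. Adding a common vector to all entries of $\mathbf s$ adds that vector to $\mathbf u$, to the output and to $M^{-1}\mathbf s$. We may therefore assume $\bar s=0$.

Let $a_j=(\mathbb E\|\mathbf u-M^{-1}\mathbf s\|_M^2)^{1/2}$ after $j$ repetitions. Diagonalizing $W$ shows that $a_0\le\sqrt n\|\mathbf s\|$. Since $M\succeq I$, we also have $[\![\mathbf u]\!]\le a_j+\|\mathbf s\|$.

By (6), the input to Solve is $\mathbf s-M\mathbf u+\mathbf p$, where $[\![\mathbf p]\!]\le\xi(a_j+\|\mathbf s\|)$. Since $\|M^{-1}\mathbf p\|_M\le\|\mathbf p\|$, inequality (7) gives

$$a_{j+1}\le\tfrac12a_j+\tfrac32\xi(a_j+\|\mathbf s\|)\le\tfrac34a_j+\tfrac32\xi\|\mathbf s\| .$$

The final value $a$ therefore satisfies $a\le7\xi\|\mathbf s\|$. Because $M^{-1}\mathbf s=\mathbf s-WM^{-1}\mathbf s$, the error of the output is at most $\sqrt n\,a+\xi(a+\|\mathbf s\|)\le10\sqrt n\,\xi\|\mathbf s\|$. For general $\mathbf s$ this reads

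$$[\![\mathrm{Resolve}(\mathbf s)-M^{-1}\mathbf s]\!]\le\frac{\beta^3}{16n}\|\mathbf s^\perp\|. \tag{8}$$

Since $\beta\ge1/(2n)$, a call to Resolve takes time $O(\log^2n)$.

*Step 4: One pass.* The recursion preserves the mean. On the subspace of zero mean, define

$$U_{-1}=0,\qquad U_0=I,\qquad U_{k+1}=(1+\rho^2)M^{-1}U_k-\rho^2U_{k-1}.$$

On this subspace, every eigenvalue $\nu$ of $M^{-1}$ lies in $(0,1/(1+\lambda)]$. Since $(1-\rho)^2\le2\rho\lambda$, we can write $(1+\rho^2)\nu=2\rho\cos\varphi$ with $\varphi$ real. The corresponding eigenvalue of $U_k$ is $\rho^k\sin((k+1)\varphi)/\sin\varphi$. Hence

$$\|U_k\|\le(k+1)\rho^k,\qquad \sum_{k\ge0}\|U_k\|\le\beta^{-2}.$$

Let $\mathbf e_j=\mathrm{Resolve}(\mathbf s_j)-M^{-1}\mathbf s_j$, which has zero mean. Then

$$\mathbf s_k^\perp=(U_k-\rho^2U_{k-1})\mathbf s_0^\perp+(1+\rho^2)\sum_{j=0}^{k-1}U_{k-1-j}\mathbf e_j .$$

With $m_k=[\![\mathbf s_k^\perp]\!]$, inequality (8) yields

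$$m_k\le(2k+1)\rho^km_0+\frac\beta{8n}\max_{j<k}m_j .$$

As $(2k+1)\rho^k\le2/\beta$, induction gives $m_k\le4m_0/\beta$ for all $k$. Substituting this bound gives $m_k\le(2k+1)\rho^km_0+m_0/(2n)$.

A pass thus ends after $O(\beta^{-1}\log n)$ steps, with $m_k\le m_0/n$. After $\lceil J/(2\ln n)\rceil$ passes, the mean squared disagreement has been multiplied by at most $e^{-J}=\zeta$. The total time is $O(\beta^{-1}\log^2n\,(\log n+J))$. □

## Appendix D: Proof of Theorem IV.3

Since Average preserves means, $\bar c=0$ in every epoch. Put $f=F-F(x^*)$. Condition on the start of an epoch and define

$$f_0=f(\bar x_0),\qquad d_0=L\|\mathbf x_0^\perp\|^2,\qquad h_0=\frac1L\|\nabla\mathbf F(x^*)+\mathbf c\|^2,$$

$$\Phi=f_0+10^5\kappa^2d_0+\frac{h_0}{12\kappa}.$$

We show that an epoch halves $\Phi$ in expectation. Let

$$\delta=\max_{0\le s\le N}\max\big\{[\![\mathbf x_s^\perp]\!],[\![\mathbf z_s^\perp]\!]\big\},\qquad A=L\delta^2,\qquad S=\frac1N\sum_{s=1}^N\mathbb Ef(\bar x_s).$$

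Each $\mathbf P_\ell$ is a convex combination of the $\mathbf x_s$ and $\mathbf z_s$ with deterministic weights, so $[\![\mathbf P_\ell^\perp]\!]\le\delta$.

*Step 1: The gradient error.* Fix an iteration $k$. For $\ell<H$, let $\mathbf u_\ell$ be the input of the call that produced the current $\mathbf g_\ell$, and put $e_\ell=\bar g_\ell-\bar u_\ell$. Level $\ell$ is due whenever level $\ell+1$ is due. Hence $\mathbf u_\ell=\nabla\mathbf F(\mathbf P_\ell)-\nabla\mathbf F(\mathbf P_{\ell+1})$ holds with the current points. The sum over levels telescopes:

$$\bar g=\nabla F(\bar y_k)+b+\sum_{\ell<H}e_\ell,\qquad \mathbb E\|b\|^2\le L^2\delta^2=LA, \tag{9}$$

where $b=\frac1n\sum_i\big(\nabla F_i(y_k^i)-\nabla F_i(\bar y_k)\big)$.

If $H\ge1$, then $B\le\lambda$ and $B/n\le1/B\le2^{-\ell}$. So Theorem IV.1 applies, and its variance factor is

$$\frac{r_\ell}n+\frac{4r_\ell^2J^2}{\lambda^2}\le4^{-\ell}\le4\pi_\ell^2 .$$

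The current $\mathbf Z_\ell$ was fixed before the call that produced $e_\ell$. Therefore

$$\mathbb E\langle e_\ell,\bar Z_\ell-x^*\rangle=0,\qquad \mathbb E\|e_\ell\|^2\le4\pi_\ell^2\,\mathbb E\|\mathbf u_\ell\|^2 . \tag{10}$$

Put

$$D_\ell=F(\bar X_\ell)-F(\bar y_k)-\langle\nabla F(\bar y_k),\bar X_\ell-\bar y_k\rangle\ge0,\qquad D=\sum_\ell\pi_\ell D_\ell .$$

By Lemma A.2, for every realization and every $\ell\ge1$,

$$\|\nabla\mathbf F(\mathbf P_\ell)-\nabla\mathbf F(\bar y_k)\|^2\le2L^2\|\mathbf P_\ell^\perp\|^2+4LD_\ell .$$

For $\ell=0$ the same bound holds by smoothness, since $\bar P_0=\bar y_k$. Thus $\mathbb E\|\mathbf u_\ell\|^2\le8L\,\mathbb E(D_\ell+D_{\ell+1})+8LA$. Using $\pi_\ell=2\pi_{\ell+1}$, we obtain

$$\sum_{\ell<H}\frac{\mathbb E\|e_\ell\|^2}{\pi_\ell}\le96L\,\mathbb ED+32LA. \tag{11}$$

*Step 2: One iteration.* In this step all vectors are network means, and we omit the bars. Write $y=y_k$, $x^+=x_{k+1}$, $z^+=z_{k+1}$, and

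$$X=\sum_\ell\pi_\ell X_\ell,\qquad Z=\sum_\ell\pi_\ell Z_\ell,\qquad Q=\sum_\ell\pi_\ell\|z^+-Z_\ell\|^2 .$$

By (3), $x^+=(1-\alpha)X+\alpha z^+$ and $\|x^+-y\|^2=\alpha^2\|z^+-Z\|^2\le\alpha^2Q$. Smoothness at $y$, together with $F(y)+\langle\nabla F(y),x^*-y\rangle\le F(x^*)$, gives

$$f(x^+)\le(1-\alpha)\Big(\sum_\ell\pi_\ell f(X_\ell)-D\Big)+\alpha\langle\nabla F(y),z^+-x^*\rangle+\frac{L\alpha^2}2Q. \tag{12}$$

We split the inner product according to (9). First, $\alpha g=\mu\sum_\ell\pi_\ell(Z_\ell-z^+)$, so

$$\alpha\langle g,z^+-x^*\rangle=\frac\mu2\Big(\sum_\ell\pi_\ell\|Z_\ell-x^*\|^2-\|z^+-x^*\|^2-Q\Big).$$

Second, by (10) we may replace $x^*$ by $Z_\ell$ in the expectation of the term containing $e_\ell$. Young's inequality, (11) and $\alpha^2/\mu=1/(256L)$ then give

$$-\alpha\sum_{\ell<H}\mathbb E\langle e_\ell,z^+-x^*\rangle\le\frac\mu4\mathbb EQ+\frac{\alpha^2}\mu\sum_{\ell<H}\frac{\mathbb E\|e_\ell\|^2}{\pi_\ell}\le\frac\mu4\mathbb EQ+\frac38\mathbb ED+\frac A8 .$$

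Third, we have

$$\alpha(z^+-x^*)=(x^+-x^*)-(1-\alpha)(X-x^*). \tag{13}$$

Young's inequality and $f(x)\ge\frac\mu2\|x-x^*\|^2$ therefore give

$$-\alpha\langle b,z^+-x^*\rangle\le\frac\alpha4\big(f(x^+)+f(X)\big)+\frac{4\|b\|^2}{\alpha\mu}.$$

The last term has expectation at most $64\kappa^{3/2}A$, and $f(X)\le\sum_\ell\pi_\ell f(X_\ell)$.

Insert the three estimates in (12). The coefficient of $\mathbb EQ$ is $\mu/512-\mu/4<0$. The coefficient of $\mathbb ED$ is $3/8-(1-\alpha)<0$. Dropping both terms leaves

$$\begin{aligned}&\mathbb E\Big[\Big(1-\frac\alpha4\Big)f(x_{k+1})+\frac\mu2\|z_{k+1}-x^*\|^2\Big]\\&\quad\le\sum_\ell\pi_\ell\,\mathbb E\Big[\Big(1-\frac{3\alpha}4\Big)f(X_\ell)+\frac\mu2\|Z_\ell-x^*\|^2\Big]+65\kappa^{3/2}A .\end{aligned} \tag{14}$$

*Step 3: Summing over the epoch.* During the first $2^\ell$ iterations, $\bar X_\ell=\bar x_0$. During each later block of $2^\ell$ iterations, $\bar X_\ell$ is the average of the iterates produced in the preceding block. By convexity, the sum of $f(\bar X_\ell)$ over $0\le k<N$ is at most

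$$2^\ell f_0+\sum_{s=1}^Nf(\bar x_s).$$

The same argument applies to $\frac\mu2\|\bar Z_\ell-x^*\|^2$, whose initial value is at most $f_0$. Also $\sum_\ell\pi_\ell2^\ell\le H+1$. Summing (14) over $k$ therefore gives

$$\frac\alpha2NS\le2(H+1)f_0+65N\kappa^{3/2}A .$$

By the choice of $N$ and $\alpha$,

$$S\le\frac{f_0}8+2080\,\kappa^2A. \tag{15}$$

*Step 4: Disagreement between nodes.* Let $u_{\max}$ be the largest value of $[\![\mathbf u]\!]$ over all inputs $\mathbf u$ to Anneal and Average in line 2 of Algorithm 3. Theorems IV.1 and IV.2 give $[\![\mathbf g^\perp]\!]\le(H+1)\sqrt\zeta\,u_{\max}$ at every iteration. Apart from the term containing $\mathbf g$, each update in (3) is a convex combination of earlier iterates. Hence

$$\delta\le\|\mathbf x_0^\perp\|+N\eta(H+1)\sqrt\zeta\,u_{\max}.$$

Since $B\le\sqrt\kappa$, we have $H+1=O(\sqrt\kappa)$ and $N=O(\kappa)$. Also $\eta L=\sqrt\kappa/16$. It follows that

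$$A\le2d_0+O(\kappa^4)\,\zeta\,u_{\max}^2/L .$$

We next bound $u_{\max}$. For every $s$, strong convexity gives $\mathbb E\|\bar x_s-x^*\|^2\le\frac2\mu(f_0+NS)$. By (13), the same bound multiplied by $4/\alpha^2$ holds for $\bar z_s$. Consequently

$$L\,\mathbb E\|\mathbf P_\ell-x^*\|^2\le A+O(\kappa^3)(f_0+S).$$

An input at level $\ell<H$ has norm at most $L\|\mathbf P_\ell-x^*\|+L\|\mathbf P_{\ell+1}-x^*\|$. An input at level $H$ has norm at most $L\|\mathbf P_H-x^*\|+\sqrt{Lh_0}$. Together with (15), this gives

$$u_{\max}^2/L\le O(\kappa^5)(f_0+A+h_0).$$

Thus $A\le2d_0+O(\kappa^9)\zeta(f_0+A+h_0)$. For small $c_0$, the coefficient of $A$ on the right is at most $1/2$. Since $A$ is finite and $f_0+h_0\le12\kappa\Phi$, we conclude that

$$A\le4d_0+O(\kappa^{10})\,\zeta\,\Phi. \tag{16}$$

*Step 5: The restart.* Primes denote the values at the start of the next epoch. Theorem IV.2 and convexity give $\mathbb Ef_0'\le S$ and $\mathbb Ed_0'\le\zeta A$. The vector

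$$\nabla\mathbf F(x^*)+\mathbf c'=\nabla\mathbf F(x^*)-\nabla\mathbf F(\mathbf x_0')+\mathrm{Average}\big(\nabla\mathbf F(\mathbf x_0')+\mathbf c\big)$$

has zero mean, so only the disagreement of the last term contributes to it. The input of that call has norm at most $L\|\mathbf x_0'-x^*\|+\sqrt{Lh_0}$. Hence

$$\mathbb Eh_0'\le6L\,\mathbb E\|\mathbf x_0'-x^*\|^2+4\zeta h_0\le12\kappa S+6\zeta A+4\zeta h_0 .$$

Combining these bounds with (15) and (16), we obtain for small $c_0$

$$\begin{aligned}\mathbb E\Phi'&\le2S+(10^5+1)\kappa^2\zeta A+4\zeta\Phi\\&\le\frac{f_0}4+4161\,\kappa^2A+4\zeta\Phi\\&\le\frac\Phi4+O(\kappa^{12})\,\zeta\,\Phi\le\frac\Phi2 .\end{aligned}$$

Initially $\Phi\le LR^2/2$, and always $\|\mathbf x_0-x^*\|^2\le2\Phi/\mu$. After $j$ epochs the error is therefore at most $\kappa2^{-j}R^2$.

*Step 6: Duration of an epoch.* A level $\ell<H$ is called $N/2^\ell$ times, and each call lasts $(4J2^\ell/B)\ln(1+nJ/\lambda)$. Average is called $N/B+2$ times. We have $J=O(\log(n\kappa))$, $H=O(\log n)$ and $N=O(\sqrt\kappa\log n)$. By Theorem IV.2, an epoch lasts

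$$O\Big((1+\lambda^{-1/2})\frac{\sqrt\kappa}B\log^4(n\kappa)\Big).$$

If $\lambda\le1$, then $B=1$. If $\lambda\ge1$, then $B\ge\frac12\min\{\lambda,\sqrt n,\sqrt\kappa\}$. In both cases $(1+\lambda^{-1/2})\sqrt\kappa/B=O(\Psi)$. The theorem follows. □

## Appendix E: Proof of Theorem IV.4

*Step 1: The objectives.* Choose disjoint sets $\mathcal S,\mathcal S'$ of $m$ nodes each. Put $\mathcal S_k=\mathcal S$ for odd $k$ and $\mathcal S_k=\mathcal S'$ for even $k$. For $x=(x_1,x_2,\dots)\in\ell_2$, with the convention $x_0=1$, define

$$F_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{k\ge1:\ i\in\mathcal S_k}(x_{k-1}-x_k)^2 .$$

Each $F_i$ is $L$-smooth and $\mu$-strongly convex. The stationarity equations of $F$ give $x_k^*=e^{-\omega k}$, where $\omega>0$ solves

$$2\cosh\omega=2+\frac{4n}{m(\kappa-1)} .$$

In particular,

$$\omega\le\sqrt{\frac{8n}{m\kappa}},\qquad e^\omega\le2+\frac{4n}m\le5n. \tag{17}$$

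We have $\|x^*\|\ge1/(5n)$ and $\|\nabla F_i(x^*)\|\le L\|x^*\|+L/4$. Therefore $R^2\le4n^2\|x^*\|^2$.

*Step 2: Progress along the chain.* Let $E_k$ be the span of the first $k$ coordinates. If $i\notin\mathcal S_{k+1}$, then $F_i$ splits over $E_k\oplus E_k^\perp$, and its second part is minimized at zero. Gradients and proximal points of $F_i$ at points of $E_k$ then stay in $E_k$.

Assign a *depth* to each node as follows. Initially the depth is $1$ on $\mathcal S$ and $0$ elsewhere. On hearing a broadcast, node $i$ takes the maximum $k$ of its own depth and the speaker's depth, and adds one if $i\in\mathcal S_{k+1}$. Consecutive sets $\mathcal S_k$ are disjoint, so by induction a node of depth $k$ has $\mathcal M_i\subseteq E_k$.

Let $K(t)$ be the largest depth at time $t$. Every output has squared error at least $e^{-2\omega K(t)}\|x^*\|^2$. Jensen's inequality and (17) give

$$\mathrm{err}(t)\ge\frac{R^2}{100n^4}\exp\big(-2\omega\,\mathbb E[K(t)-1]\big). \tag{18}$$

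A new odd depth can be created only in $\mathcal S$, and a new even depth only in $\mathcal S'$. Between consecutive increases of $K$, the current largest depth must therefore travel from one set to the other.

*Step 3: Proof of (i).* It suffices to give an instance for each term of $\Psi_0$ and use the one for the largest term.

Take $\mathcal S=\{1\}$ and $\mathcal S'=\{2\}$. With probability $e^{-t}$, node 1 has not ticked by time $t$, and every other node outputs zero. Hence $\mathrm{err}(t)\ge e^{-t}R^2/(8n^2)$. This gives the term $1$.

In the same instance, increases of $K$ require alternating ticks of nodes 1 and 2. Wait for the next tick of node 1, then of node 2, and so on. By the strong Markov property, the completed waits form a Poisson process of rate one. Thus $\mathbb E[K(t)-1]\le t$. Now (17) and (18) give the term $\sqrt{\kappa/n}$.

For the last term, take any disjoint sets of size $m=\lfloor n/2\rfloor$. Call a sequence of ticks a *relay* if its times increase and its consecutive speakers are adjacent. Let $Y$ be the length of the longest relay in $[0,t]$. The depth rule implies $K(t)-1\le Y$.

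There are at most $n\Delta^k$ possible sequences of $k$ speakers. For each of them, the expected number of increasing tuples of ticks is $t^k/k!$. Therefore

$$\mathbb E\,2^Y\le\sum_{k\ge0}2^k\,\frac{n(\Delta t)^k}{k!}=ne^{2\Delta t},$$

and Jensen's inequality gives $\mathbb EY\le\log_2n+3\Delta t$. Here $m\ge n/3$, so $e^\omega\le16$ and $\omega\le\sqrt{24/\kappa}$. By (18),

$$\mathrm{err}(t)\ge\frac{R^2}{100n^{12}}\exp\big(-C\Delta t/\sqrt\kappa\big).$$

Since $100\le n^2$, this proves (i).

*Step 4: Proof of (ii).* By (i), it remains to obtain the last term of $\Psi$. If $\lambda>\sqrt n$, this term is at most $\sqrt{\kappa/n}$, and the complete graph suffices.

Suppose $1/256<\lambda\le\sqrt n$. Take the complete bipartite graph with $q=\lceil\lambda\rceil$ hubs and $n-q$ other nodes. It has $\lambda_2=q\ge\lambda$. Choose $\mathcal S,\mathcal S'$ among the other nodes, with $m=\lfloor(n-q)/2\rfloor\ge n/4$. Every increase of $K$ needs a new tick of a hub, so $\mathbb E[K(t)-1]\le qt$. Since $q\le256\lambda$, (17) and (18) give the claim.

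Suppose $n^{-2}\le\lambda\le1/256$. Put $p=\lfloor1/(16\sqrt\lambda)\rfloor$, so that $1/(32\sqrt\lambda)\le p\le n/16$. Take hubs $w_0,\dots,w_{3p}$. Divide the remaining nodes into $3p$ groups of size $g$ or $g+1$, where $g\ge1$. Join each node of group $j$ to $w_{j-1}$ and $w_j$. Then $n\le10pg$.

To bound $\lambda_2$, let $\phi$ be a real function on the nodes, shifted so that $\phi(w_0)=0$. Let $E$ be the sum of its squared differences over the edges. Each node of group $j$ contributes at least $\frac12(\phi(w_j)-\phi(w_{j-1}))^2$ to $E$. By Cauchy–Schwarz, $\phi(w_j)^2\le6pE/g$ for all $j$. Comparing every other node with one adjacent hub gives

$$\sum_v\phi(v)^2\le2E+\frac{12np}gE\le122\,p^2E .$$

Subtracting the mean of $\phi$ can only reduce the left side. Hence $\lambda_2\ge1/(122p^2)\ge\lambda$.

Choose $\mathcal S$ in the first $p$ groups and $\mathcal S'$ in the last $p$ groups, with $m=pg\ge n/10$. A passage from one set to the other needs ticks of $w_p,\dots,w_{2p}$ in order, or in reverse order. Waiting for these ticks one after another again defines a Poisson process of rate one. Thus $\mathbb E[K(t)-1]\le t/p$. By (17) and (18),

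$$\mathrm{err}(t)\ge\frac{R^2}{100n^4}\exp\big(-Ct\sqrt{\lambda/\kappa}\big),$$

which proves (ii). □
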